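# Inferring User Preferences from Fewer Aggregate Measurements: Message Passing below the Gaussian Basis Pursuit Threshold

Claude

*Autonomous unpublished manuscript*

A platform that records only how often each article is viewed can still learn who viewed it, because the platform chooses the audience of every article. Su and Lu [2021] quantified this attack. If a proportion $\epsilon$ of $n$ users is interested in a topic, then about $n\sqrt{\epsilon(1-\epsilon)}$ articles let a linear-time message-passing algorithm recover every preference, with $O(1)$ articles sent to each user.

We keep this bound-propagation decoder and give a push algorithm that needs fewer articles at every $\epsilon\in(0,1)$ other than $1/2$. At $\epsilon=1/2$ we show that no graph does better for this decoder. Whenever $\epsilon\ne1/2$, the new ratio is also strictly below the threshold of box-constrained basis pursuit with dense Gaussian matrices, the benchmark that Su and Lu approached.

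We also prove lower bounds for the same decoder. Among pushes that make their user–article decisions independently, and with thresholds in the sense of density evolution, our ratio is within 4% of optimal at every $\epsilon$. Among all graphs, with any number of rounds, it is within 10% of optimal for $1/4\le\epsilon\le3/4$, and within a factor of 3 everywhere.

## 1. PROBLEM FORMULATION

User $i\in\{1,\dots,n\}$ has preference $p_i\in\{0,1\}$, and is called a *zero* or a *one* accordingly. Article $a\in\{1,\dots,m\}$ has audience $I(a)$, and the provider observes $r_a=\sum_{i\in I(a)}p_i$. The audiences are chosen in advance and form a bipartite graph. Unless stated otherwise, the $p_i$ are independent Bernoulli($\epsilon$) variables.

**Message passing.** Messages are intervals. Initially every user sends $[0,1]$. In each round, article $a$ receives intervals $[\ell_j,h_j]$ and sends user $i$ the interval
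$$\Big[r_a-\sum_{j\in I(a)\setminus i}h_j,\ \ r_a-\sum_{j\in I(a)\setminus i}\ell_j\Big].$$
User $i$ then sends to $a$ the intersection of $[0,1]$ with the intervals from its other articles. A user is *resolved* once $[0,1]$ and all its incoming intervals meet in a single point.

This is the binary, two-sided form of the Counter Braids decoder [Lu et al. 2008]. The extended abstract of Su and Lu does not print its update rules, and we take the above as the definition of the algorithm. Section 2 recalls how it yields their bound.

The **optimal ratio** $\beta^*(\epsilon)$ is the infimum of those $\beta$ for which some sequence of graphs with $m\le\beta n$ has all users eventually resolved with probability tending to 1. Exchanging zeros and ones shows that $\beta^*(\epsilon)=\beta^*(1-\epsilon)$, so we assume $0<\epsilon\le1/2$.

### 1.1 The Compressed Sensing Benchmark

The observations are $r=Mp$, where $M$ is the incidence matrix of the graph. Keiper et al. [2017] take $M$ to be Gaussian instead, and minimize the $\ell_1$ norm over the solutions in $[0,1]^n$. Their phase-transition curve is
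$$\beta_{\rm CS}(\epsilon)=\min_{\tau\ge0}\Big\{\epsilon\,\mathbb E(g+\tau)_+^2+(1-\epsilon)\,\mathbb E(g-\tau)_+^2\Big\},\qquad g\sim N(0,1).$$

## 2. CONTRIBUTIONS

DEFINITION 1. **Independent push.** *Let $K:[0,1]^2\to[0,\infty)$ be bounded and measurable. Give the $n$ users and $\lceil\beta n\rceil$ articles independent uniform positions in $[0,1]$. Push an article at $s$ to a user at $t$ with probability $K(s,t)/n$, independently over pairs. The* residual *of the push is the expected proportion of users unresolved after $k$ rounds, in the limit $n\to\infty$ followed by $k\to\infty$. The* triangular push *of length $T$ has $K(s,t)=T\,\mathbf 1\{t<s\}$.*

Our push algorithm is a triangular push together with a small set of clean-up articles. To state its ratio, put
$$\beta_{\log}(\epsilon)=\frac{\epsilon(1-\epsilon)}{1-2\epsilon}\ln\frac{1-\epsilon}{\epsilon},\qquad \beta_{\log}(1/2)=\frac12 .$$
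For $c\ge1$, let $\beta_c(\epsilon)$ be the unique positive root of
$$\beta=\epsilon\Big(c+\ln\frac{1-\epsilon}{\beta}\Big).$$
Finally, set
$$\bar\beta(\epsilon)=\min\{\beta_{\log}(\epsilon),\ \beta_{1.1}(\epsilon)\}.$$

THEOREM 1. **Optimal Ratio.** *For every $\epsilon\in(0,1/2]$,*
$$\max\Big\{2\epsilon(1-\epsilon),\ \frac\epsilon4\log_2\frac1\epsilon\Big\}\ \le\ \beta^*(\epsilon)\ \le\ \bar\beta(\epsilon).$$
*Moreover, $\bar\beta<\sqrt{\epsilon(1-\epsilon)}$ for $\epsilon<1/2$. We have $\bar\beta\le3\beta^*$ for all $\epsilon$, and $\bar\beta\le1.1\,\beta^*$ for $\epsilon\ge1/4$.*

The upper bound needs neither random preferences nor the exact value of $\epsilon$.

THEOREM 2. **Achievability.** *Let $\beta>\bar\beta(\epsilon)$. There are a constant $d$ and a randomized push algorithm that, for large $n$, uses at most $\beta n$ articles and sends at most $d$ to each user, with the following property. For each preference vector with at most $\epsilon n$ ones or at most $\epsilon n$ zeros, all users are resolved with probability $1-o(1)$, uniformly in the vector. Reconstruction takes $O(n)$ time.*

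THEOREM 3. **Threshold of Independent Pushes.** *Let $\epsilon\in(0,1/2]$.*

*(i) If $\beta>\bar\beta(\epsilon)$, the triangular push has residual $O(1/T)$.*

*(ii) If $\beta<\beta_1(\epsilon)$, every independent push has residual at least $(\beta_1-\beta)/2$.*

*(iii) The two ratios satisfy $\bar\beta\le1.04\,\beta_1$ and $\bar\beta\le\beta_1+\epsilon/10$.*

THEOREM 4. **Basis Pursuit.** *For every $\epsilon\in(0,1/2)$, we have $\bar\beta(\epsilon)\le\beta_{\log}(\epsilon)<\beta_{\rm CS}(\epsilon)$.*

| $\epsilon$ | 0.01 | 0.05 | 0.1 | 0.2 | 0.3 |
|---|---|---|---|---|---|
| Su and Lu, $\sqrt{\epsilon(1-\epsilon)}$ | .0995 | .2179 | .3000 | .4000 | .4583 |
| Basis pursuit, $\beta_{\rm CS}$ | .0521 | .1644 | .2556 | .3749 | .4472 |
| **This paper, $\bar\beta$** | **.0425** | **.1480** | **.2415** | **.3697** | **.4448** |
| Lower bound, independent pushes | .0417 | .1442 | .2345 | .3598 | .4396 |
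| Lower bound, all graphs | .0198 | .0950 | .1800 | .3200 | .4200 |

Table 1: Article-to-user ratios. The exact value of $\beta^*(\epsilon)$ for $\epsilon\neq1/2$ is not determined here.

**Comparison to Su and Lu [2021].** For a degree distribution pair $(\lambda,\rho)$, the probabilities $x^0,x^1$ that a zero or a one sends the uninformative message evolve by
$$x^0\leftarrow\lambda\big(1-\rho(1-\epsilon x^1)\big),\qquad x^1\leftarrow\lambda\big(1-\rho(1-(1-\epsilon)x^0)\big).$$
The capacity-achieving pairs of Luby et al. [2001] satisfy $\lambda(1-\rho(1-x))\le x/\beta$, with ratio tending to $\beta$. Two rounds then contract by the factor $\epsilon(1-\epsilon)/\beta^2$, which gives the ratio $\sqrt{\epsilon(1-\epsilon)}$. That ratio is $\epsilon(1-\epsilon)$ divided by the geometric mean of $\epsilon$ and $1-\epsilon$. Theorem 1 shows that the geometric mean can be replaced by the logarithmic mean, and by nothing larger than the arithmetic mean.

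**Comparison to Counter Braids and coupled designs.** The triangular push is a form of spatial coupling [Kudekar et al. 2011]. Rosnes and Graell i Amat [2018] applied coupling to Counter Braids. The closest work is that of Mashauri et al. [2023], who apply it to the peeling form of the present decoder and evaluate thresholds of regular ensembles numerically. Regular ensembles are not independent pushes, and we do not claim that $\bar\beta$ lies below every such numerical value. Our bounds are explicit and are proved for all $\epsilon$. For small $\epsilon$, the order $\epsilon\ln(1/\epsilon)$ was already known to be achievable by bound propagation on expanders [Chandar et al. 2010].

**Comparison to other decoders.** With growing degrees and different algorithms, $o(n)$ measurements suffice. See Lindström [1965] for exact recovery, and Tan et al. [2024] for almost exact recovery by approximate message passing. Our lower bounds concern the decoder of Section 1.

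## 3. PEELING AND DENSITY EVOLUTION

Every message contains the true value and has integer endpoints. A user's message is therefore either $[0,1]$ or the single point $p_i$, in which case we call it *exact*. An article's message determines a zero precisely when all ones in the article send exact messages. It determines a one precisely when all zeros in the article do.

*Peeling* repeatedly picks an article whose unresolved users form a nonempty set of equal preferences, and resolves them. We say that the article *fires*. This condition can be read from the number and the sum of the article's unresolved users. Maintaining these two counters takes time linear in the size of the graph.

LEMMA 1. *Peeling, in any order, and message passing eventually resolve the same users. Adding articles or deleting users never prevents a remaining user from being resolved.*

*Proof.* Suppose $a$ fires on a set of zeros. Every one in $I(a)$ was resolved earlier by another article. By induction on the peeling steps, that article's message eventually determines this user, whose message to $a$ is then exact. So the messages of $a$ determine the zeros.

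Conversely, suppose the message of $a$ determines a zero. By induction on the rounds, peeling resolves all ones in $I(a)$, and so it cannot stop before resolving that zero.

Ones are treated symmetrically. The last statement follows from the description of exact messages. ∎

For an independent push and densities $\epsilon_1,\epsilon_0\ge0$, define $X_0^0=X_0^1=1$ and
$$
\begin{aligned}
u_k(s)&=\epsilon_1\int K(s,t)X_k^1(t)\,dt,&\quad X_{k+1}^0(t)&=\exp\Big(-\beta\int K(s,t)e^{-u_k(s)}ds\Big),\\
z_k(s)&=\epsilon_0\int K(s,t)X_k^0(t)\,dt,&\quad X_{k+1}^1(t)&=\exp\Big(-\beta\int K(s,t)e^{-z_k(s)}ds\Big).
\end{aligned}\tag{1}
$$
By induction, these functions are nonincreasing in $k$ and nondecreasing in each of $\epsilon_1,\epsilon_0$. They converge to a fixed point of (1).

LEMMA 2. *Suppose the proportion of ones tends to $\epsilon_1$, and let $\epsilon_0=1-\epsilon_1$. For fixed $k$, the proportion of users unresolved after $k$ rounds converges in probability to $\int(\epsilon_1X_k^1+\epsilon_0X_k^0)\,dt$.*

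*Proof.* This is the usual local argument [Richardson and Urbanke 2008]. Since $K$ is bounded, the depth-$2k$ neighborhoods of two distinct users converge to two independent Poisson trees. A user at $t$ has articles with intensity $\beta K(s,t)\,ds$. An article at $s$ has further users of preference $b$ with intensity $\epsilon_bK(s,t)\,dt$.

By induction, the number of ones that send a non-exact message to an article at $s$ after $k$ rounds is Poisson with mean $u_k(s)$. The number of articles that determine a zero at $t$ in the next round is then Poisson with mean $\beta\int Ke^{-u_k}ds$. Ones are symmetric. Hence $X_k^b(t)$ is both the probability of a non-exact message and the probability that the root is unresolved. Asymptotic independence and Chebyshev's inequality give concentration. ∎

## 4. ACHIEVABILITY

### 4.1 Fixed Points of the Triangular Push

Fix $0<\epsilon_1<\epsilon_0$, not necessarily with sum 1, and let $L=\ln(\epsilon_0/\epsilon_1)$. Rescale positions to $[0,T]$. For a fixed point of (1) with the triangular kernel, put
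$$A=\epsilon_1X^1,\qquad C=\epsilon_0X^0,\qquad B=\beta e^{-u},\qquad D=\beta e^{-z}.$$
Then $u(t)=\int_0^tA$ and $z(t)=\int_0^tC$. The four functions are positive and smooth, and
$$A'=AD,\qquad B'=-AB,\qquad C'=BC,\qquad D'=-CD,\tag{2}$$
$$B(0)=D(0)=\beta,\qquad A(T)=\epsilon_1,\qquad C(T)=\epsilon_0 .$$
The unresolved proportion is $(u(T)+Z)/T$, where $Z=z(T)$. Our aim is to bound $Z$ independently of $T$.

Let $\psi=\ln(C/A)$ and $\zeta=\ln(B/D)$. By (2),
$$\psi'=B-D=D(e^\zeta-1),\qquad \zeta'=C-A=A(e^\psi-1),\qquad\zeta(0)=0 .$$
This can be read as a linear system $\psi'=g_1\zeta$, $\zeta'=g_2\psi$ with positive continuous coefficients. So $(\psi,\zeta)$ is $\psi(0)$ times the solution started from $(1,0)$, and both components of that solution are strictly increasing. Since $\psi(T)=L>0$, we conclude that $\psi$ is strictly increasing and
$$0<\psi\le L,\qquad B\ge D,\qquad e^{-L}Z\le u(T)\le Z.\tag{3}$$

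By (2), we also have $A\psi'=-B'-A'$ and $C\psi'=C'+D'$. Integrating gives
$$\beta-B(T)=\epsilon_1-A(0)+\int A\,d\psi,\tag{4}$$
$$\beta-D(T)=\epsilon_0-C(0)-\int Ae^\psi\,d\psi.\tag{5}$$

LEMMA 3. *With $\kappa=\epsilon_1\epsilon_0/(\epsilon_0-\epsilon_1)$, we have $\beta-B(T)\le\kappa L$.*

*Proof.* Let $R=1/A-1/C$. Then $R(T)=1/\kappa$ and $R'=(D/C)(e^\zeta-e^\psi)$. So $R'$ has the sign of $\chi=\zeta-\psi$, which satisfies $\chi(0)<0$ and
$$\chi'=A(e^\psi-1)-D(e^\zeta-1).$$
At the first zero of $\chi$, if there is one, we have $\chi'\ge0$ and hence $A\ge D$. After that time $A>D$, because $A$ increases and $D$ decreases. From then on $\chi<0$ would force $\chi'>0$, so $\chi$ never becomes negative again.

Thus $R$ first decreases and then, possibly, increases. There is therefore a time $t_*$ with $R\ge1/\kappa$ before $t_*$ and $R\le1/\kappa$ from $t_*$ on. Let $\psi_*=\psi(t_*)$.

Regard $A=(1-e^{-\psi})/R$ as a function of $\psi$, extended by zero to $[0,\psi(0))$. Compare it with $\hat A(\psi)=\kappa(1-e^{-\psi})$. We have $A\le\hat A$ below $\psi_*$ and $A\ge\hat A$ above $\psi_*$. Multiply (4) by $e^{\psi_*}$, add (5), and use $D(T)\le B(T)$:
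$$
\begin{aligned}
(1+e^{\psi_*})(\beta-B(T))&\le e^{\psi_*}\epsilon_1+\epsilon_0+\int_0^LA\,(e^{\psi_*}-e^\psi)\,d\psi\\
&\le e^{\psi_*}\epsilon_1+\epsilon_0+\int_0^L\hat A\,(e^{\psi_*}-e^\psi)\,d\psi .
\end{aligned}
$$
Since $\int_0^L\hat A\,d\psi=\kappa L-\epsilon_1$ and $\int_0^L\hat Ae^\psi d\psi=\epsilon_0-\kappa L$, the last expression equals $(1+e^{\psi_*})\kappa L$. ∎

The second bound uses a different comparison function. Let $E_1(z)=\int_z^\infty e^{-s}\,ds/s$, let $\gamma$ be Euler's constant, and put
$$F(z)=\frac{e^{-E_1(z)}}z=\exp\Big(\gamma-\int_0^z\frac{1-e^{-s}}s\,ds\Big).$$
The function $F(z)e^{-z}$ is the derivative of $e^{-E_1(z)}$, so it is a probability density on $(0,\infty)$.

LEMMA 4. $\displaystyle\int_0^\infty F(z)\ln F(z)\,e^{-z}\,dz<0.1$.

*Proof.* Let $\varrho$ be Dickman's function: $\varrho=1$ on $[0,1]$, and $v\varrho'(v)=-\varrho(v-1)$ for $v>1$. We use the classical identity $F(z)=\int_0^\infty\varrho(v)e^{-zv}dv$ [Tenenbaum 2015, Chapter III.5].

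Under the density $Fe^{-z}$, the variable $e^{-E_1(z)}$ is uniform, so $E_1(z)$ has mean 1. The mean of $-\ln z$ is
$$\int_0^\infty\varrho(v)\frac{\gamma+\ln(1+v)}{1+v}\,dv=-\int_1^\infty\varrho'(v)(\gamma+\ln v)\,dv=\gamma+\int_1^\infty\frac{\varrho(v)}v\,dv .$$
The integral in the lemma therefore equals $\gamma-1+\int_1^\infty\varrho(v)\,dv/v$.

On $[1,2]$ we have $\varrho=1-\ln v$, and this interval contributes $\ln2-\frac12\ln^22$. For $v\ge2$ we bound $1/v$ by $P(v)=(v^2-8v+21)/18$, which is valid because
$$P(v)-\frac1v=\frac{(v-2)(v-3)^2}{18v}.$$
The expansion $F(z)=e^\gamma(1-z+\frac34z^2+\cdots)$ shows that the moments of $\varrho$ of orders $0,1,2$ are $e^\gamma,e^\gamma,\frac32e^\gamma$. Hence $\int_0^\infty P\varrho=\frac{29}{36}e^\gamma$. Direct integration gives $\int_0^2P\varrho=\frac{200}{81}-\frac{43}{27}\ln2$. The integral in the lemma is thus at most
$$\gamma-1+\ln2-\tfrac12\ln^22+\tfrac{29}{36}e^\gamma-\tfrac{200}{81}+\tfrac{43}{27}\ln2=0.0996\ldots\qquad∎$$

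LEMMA 5. *There is an absolute constant $Z_0$ such that $Z\ge Z_0$ implies*
$$\beta-B(T)\le\epsilon_1\big(1.1+\ln(\epsilon_0/\beta)\big).$$

*Proof.* Use $z\in[0,Z]$ as the variable, and let $f=e^{-\psi}$, a decreasing function. By (2),
$$\frac{dA}{dz}=\beta fe^{-z},\qquad\frac{dC}{dz}=\beta e^{-u}.$$
As $u$ is increasing, $C\ge\beta ze^{-u}$. Therefore
$$\frac{d\psi}{dz}=\frac{\beta(e^{-u}-e^{-z})}{C}\le\frac{1-e^{u-z}}z\le\frac{1-e^{-z}}z=-\frac{d\ln F}{dz}.$$
So $f/F$ is nondecreasing.

Define
$$\mu=\int_0^Zfe^{-z}dz=\frac{\epsilon_1-A(0)}\beta,\qquad\nu=\int_0^ZFe^{-z}dz,\qquad\tilde f=\frac\mu\nu F .$$
The difference $f-\tilde f$ integrates to zero against $e^{-z}$. It is nonpositive up to some point $z_*$ and nonnegative afterwards. Convexity of $x\ln x$ and monotonicity of $f$ give
$$f\ln f-\tilde f\ln\tilde f\le(1+\ln f)(f-\tilde f)\le(1+\ln f(z_*))(f-\tilde f).$$
Integrating,
$$\int_0^Zf\ln f\,e^{-z}dz\le\mu\Big(\ln\mu-\ln\nu+\frac1\nu\int_0^ZF\ln F\,e^{-z}dz\Big).$$
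Now $\nu\to1$ as $Z\to\infty$. By Lemma 4, the right side is at most $\mu(\ln\mu+0.1)$ once $Z$ exceeds an absolute constant. Enlarging that constant, we also have $f(0)\le\tilde f(0)=\mu e^\gamma/\nu\le e\mu$. This says that $-1-\psi(0)\le\ln\mu$.

Finally, integrate by parts in (4):
$$
\begin{aligned}
\beta-B(T)&=\epsilon_1(1+L)-A(0)(1+\psi(0))+\beta\int_0^Zf\ln f\,e^{-z}dz\\
&\le\epsilon_1(1+L)+A(0)\ln\mu+\beta\mu(\ln\mu+0.1)\\
&\le\epsilon_1(1.1+L+\ln\mu).
\end{aligned}
$$
The claim follows from $\mu\le\epsilon_1/\beta$. ∎

### 4.2 Proof of Theorem 3(i)

We prove the bound uniformly over all limiting proportions of ones $\epsilon'\in[0,\epsilon]$.

First, $\bar\beta$ is continuous and increasing on $(0,1/2]$. For $\beta_{\log}$ this follows from
$$\beta_{\log}(\epsilon)=\frac12-\sum_{k\ge1}\frac{(1-2\epsilon)^{2k}}{4k^2-1}.$$
For $\beta_{1.1}$, the $\epsilon$-derivative of the right side of its defining equation is $\beta_{1.1}/\epsilon-\epsilon/(1-\epsilon)$. This is positive because $\beta_{1.1}>\epsilon$.

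Fix $\beta>\bar\beta(\epsilon)$, and let
$$\Theta(\epsilon_1,\epsilon_0)=\min\big\{\kappa L,\ \epsilon_1(1.1+\ln(\epsilon_0/\beta))\big\},$$
extended continuously to $\epsilon_1=0$ and to $\epsilon_1=\epsilon_0$. Then $\Theta(\epsilon',1-\epsilon')<\beta$ for all $\epsilon'\in[0,\epsilon]$. By compactness, there are $\sigma\in(0,1/2)$ and $\delta\in(0,\beta)$ such that $\Theta\le\beta-\delta$ at all the points
$$(\epsilon_1,\epsilon_0)=(\epsilon'+\sigma,\ 1-\epsilon'+2\sigma),\qquad\epsilon'\in[0,\epsilon].$$
At these points, Lemmas 3 and 5 show that either $Z<Z_0$ or $B(T)\ge\delta$. In the second case $u(T)\le\ln(\beta/\delta)$. By (3), in both cases
$$Z\le Z_1:=\max\{Z_0,\ (2/\sigma)\ln(\beta/\delta)\}.$$
The recursion (1) is monotone in both densities. So the residual at $(\epsilon',1-\epsilon')$ is at most $2Z_1/T$, where $Z_1$ depends on neither $T$ nor $\epsilon'$. ∎

### 4.3 Proof of Theorem 2

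Choose $\beta'\in(\bar\beta(\epsilon),\beta)$ and put $\eta=(\beta-\beta')/40$. Use a triangular push of ratio $\beta'$, with $T$ so large that the uniform bound of Section 4.2 is at most $\eta$.

With probability $1-o(1)$, this push leaves at most $2\eta n$ users unresolved, uniformly over the allowed preference vectors. Otherwise we could take a sequence of counterexamples and pass to a subsequence on which the proportion of ones converges. After exchanging zeros and ones if necessary, this would contradict Lemma 2 for a large fixed $k$.

With probability $1-o(1)$ the graph has at most $2\beta'Tn$ edges. Withdraw all articles from users of degree greater than $d_0=2\beta'T/\eta$. There are then at most $\eta n$ such users. By Lemma 1, the unresolved set $U$ now has at most $N=\lceil3\eta n\rceil$ members.

We finish with a small erasure code, as in Luby et al. [2001]. Add three layers of $4N$ articles each. Send every user one uniform article from each layer, independently of everything else. If peeling stops early, it leaves a nonempty subset of $U$ that meets no new article in exactly one user.

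Such a set has size $j\ge2$ and occupies at most $\lfloor j/2\rfloor$ articles of each layer. For a given set and a given layer, this has probability at most
$$\binom{4N}{\lfloor j/2\rfloor}\Big(\frac{\lfloor j/2\rfloor}{4N}\Big)^j\le\Big(\frac{ej}{8N}\Big)^{j/2}.$$
The failure probability is therefore at most
$$\sum_{j=2}^N\Big(\frac{eN}j\Big)^j\Big(\frac{ej}{8N}\Big)^{3j/2}\le\sum_{j=2}^N\Big(0.54\sqrt{j/N}\Big)^j=o(1).$$
There are $(\beta'+36\eta)n+O(1)\le\beta n$ articles in total, and each user receives at most $d_0+3$. Peeling takes $O(n)$ time. ∎

## 5. LOWER BOUNDS

### 5.1 Independent Pushes: Proof of Theorem 3(ii)

The proof adapts the area argument for erasure codes [Richardson and Urbanke 2008] to two interacting recursions. In (1), take $(\epsilon_1,\epsilon_0)=(\epsilon,1-\epsilon)$, and set $x_k=-\ln X_k^0$, $y_k=-\ln X_k^1$ and $u_{-1}=\infty$. By Fubini's theorem and monotonicity of $u_k$,
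$$\epsilon\sum_{k\ge0}\int e^{-y_k}(x_{k+1}-x_k)\,dt=\beta\int\sum_{k\ge0}u_k\big(e^{-u_k}-e^{-u_{k-1}}\big)ds\le\beta\int_0^\infty ve^{-v}dv=\beta.\tag{6}$$
In the same way,
$$(1-\epsilon)\sum_{k\ge0}\int e^{-x_k}(y_{k+1}-y_k)\,dt\le\beta.\tag{7}$$

Let $w=\beta_1/\epsilon\ge1$ and $c=w-1$. The definition of $\beta_1$ gives $e^c=(1-\epsilon)/(\epsilon w)$. Define
$$V(x,y)=\big(2+|x-c-y|\big)\,e^{-\max\{x-c,\,y\}}.$$
Differentiating and using $1+v\le e^v$ gives $-V_x\le e^{-y}$ and $-V_y\le e^{c-x}$. Since $x_k$ and $y_k$ are nondecreasing in $k$,
$$V(x_k,y_k)-V(x_{k+1},y_{k+1})\le e^{-y_k}(x_{k+1}-x_k)+e^{c-x_k}(y_{k+1}-y_k).$$
Also $V(0,0)=1+w$, and
$$V(x,y)\le2(e^{c-x}+e^{-y})\le\frac2\epsilon\big((1-\epsilon)e^{-x}+\epsilon e^{-y}\big).$$
Let $\eta$ be the residual. Sum over $k$, integrate over $t$, and apply (6) and (7):
$$1+w-\frac{2\eta}\epsilon\le\frac\beta\epsilon\Big(1+\frac1w\Big).$$
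Hence $\beta\ge\epsilon w-2\eta=\beta_1-2\eta$. ∎

### 5.2 Arbitrary Graphs

Fix any graph, and let $\alpha$ be the probability that some user is never resolved.

LEMMA 6. $\ m+\frac12\ln(2m+2)\ge2n\big(\epsilon(1-\epsilon)-\alpha\big)$.

The proof assigns an extreme point to each cell of a hyperplane arrangement and then reverses the objective. This device comes from proofs of the upper bound theorem for polytopes and of its extension to arrangements [McMullen 1970; Wagner 2006].

*Proof.* Suppose peeling recovers the preference vector $x$. Define $y\in\mathbb R^m$ by giving the $j$-th fired article weight $2^{-j}$ if it resolves ones and $-2^{-j}$ if it resolves zeros. Other articles get weight 0. Each user is resolved by the first fired article that contains it. Hence $(2x_i-1)\langle M_i,y\rangle>0$ for every column $M_i$.

Only finitely many strict inequalities arise in this way. We may therefore perturb $M$, and choose a small $b\in\mathbb R^n$, so that two properties hold. First,
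$$P_x=\{y:(2x_i-1)(\langle M_i,y\rangle-b_i)\ge0\text{ for all }i\}$$
is nonempty for every recovered $x$. Second, every square minor of $M$ with the row $b$ appended is nonzero. Call $x$ *feasible* if $P_x\ne\emptyset$.

*An extreme point for each feasible vector.* Let $S_r=\mathbb R^r\times\{0\}^{m-r}$, and let $r=r(x)$ be least with $P_x\cap S_r\ne\emptyset$. If $r=0$, put $y(x)=0$ and $J(x)=\emptyset$. No constraint is tight at this point.

If $r\ge1$, the coordinate $y_r$ has a constant nonzero sign $\sigma$ on the convex set $P_x\cap S_r$. Let $y(x)$ minimize $\sigma y_r$ on this set, and let $J(x)$ be the set of constraints tight at $y(x)$. Write $e_r$ for the $r$-th unit vector. By linear programming duality, $\sigma e_r$ is a nonnegative combination of the tight inward normals, restricted to $S_r$.

The condition on minors shows that at most $r$ constraints are tight, and that fewer than $r$ restricted normals cannot have $e_r$ in their span. So $|J(x)|=r$, all multipliers are positive, and $y(x)$ is the unique minimizer. It remains the unique minimizer if constraints outside $J(x)$ are dropped.

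For infeasible $x$, put $J(x)=\emptyset$. Let $j_1$ and $j_0$ count the ones and the zeros in $J(x)$, so that $j_1+j_0\le m$.

*Changing one coordinate.* Suppose feasible vectors $x,\tilde x$ differ only at $i$. We claim that $i\in J(x)\cup J(\tilde x)$. If not, $y(x)$ and $y(\tilde x)$ lie strictly on opposite sides of the $i$-th hyperplane, so they are distinct. We may assume $r=r(x)\ge r(\tilde x)$, and then $r\ge1$.

Let $P$ be the polyhedron obtained by dropping constraint $i$. The point $y(x)$ uniquely minimizes $\sigma y_r$ on $P\cap S_r$, and the minimum is positive. Since $y(\tilde x)\in P\cap S_r$, the vector $\tilde x$ has the same $r$ and the same $\sigma$. So $y(\tilde x)$ is also this unique minimizer, a contradiction.

For each $i$, both settings of $p_i$ give feasible vectors with probability at least $1-\alpha/\epsilon-\alpha/(1-\epsilon)$ over the other coordinates. Summing the claim over $i$ gives
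$$\frac{\mathbb Ej_1}\epsilon+\frac{\mathbb Ej_0}{1-\epsilon}\ge n\Big(1-\frac\alpha{\epsilon(1-\epsilon)}\Big).\tag{8}$$

*Changing all of $J(x)$.* For feasible $x$, obtain $x'$ by flipping the coordinates in $J(x)$. If $r\ge1$, the same multipliers show that $y(x)$ uniquely minimizes $-\sigma y_r$ on $P_{x'}\cap S_r$. Thus $(x',r,\sigma)$ determines $y(x)$, then $J(x)$, and then $x$. So the map $x\mapsto x'$ is at most $(2m+1)$-to-one.

With $L=\ln\frac{1-\epsilon}\epsilon$, we have $\Pr(p=x')=\Pr(p=x)\,e^{L(j_1-j_0)}$. Infeasible vectors contribute at most 1 to the mean of $e^{L(j_1-j_0)}$, so this mean is at most $2m+2$. Jensen's inequality and $1-2\epsilon\le L/2$ give
$$(1-2\epsilon)\,\mathbb E(j_1-j_0)\le\tfrac12\ln(2m+2).$$
Multiply (8) by $2\epsilon(1-\epsilon)$. Its left side becomes $\mathbb E(j_1+j_0)+(1-2\epsilon)\mathbb E(j_1-j_0)$, and the lemma follows. ∎

LEMMA 7. $\ 2m\ge\frac12\epsilon n\log_2(1/\epsilon)-\alpha n-1$.

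*Proof.* Run peeling, always firing the eligible article of least index. On success, order the ones by the step that resolves them, breaking ties by index. Let $N_a$ be the set of ones resolved by $a$.

Independently mark each one with probability $1/2$, and let $S$ be the marked set. Let $G_a$ count the unmarked ones of $I(a)$ that either lie in $N_a$ or come after every marked one of $I(a)$. On failure, set every $G_a=0$.

On success, $S$ and $(G_a)$ allow us to replay the peeling. Consider an article $a$ that still has unresolved users.

- Suppose none of them is marked. Then $N_a$ contains no marked user, so $G_a$ counts exactly the ones after all marked ones of $I(a)$. Subtracting those already resolved gives the number of unresolved ones. We thus know whether $a$ is eligible, and with which value.
- Suppose some are marked. Then all users counted by $G_a$ are unresolved. If $a$ has exactly $G_a$ unresolved unmarked users, all its unresolved users are ones. This equality does hold when $a$ is the next article to fire.

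So we can list a set of eligible articles that contains the next one to fire, which is the member of least index.

The $l$-th last one of $I(a)$ is counted by $G_a$ with probability $1/2$ if it is in $N_a$, and with probability $2^{-l}$ otherwise. Hence $\sum_a\mathbb EG_a\le m+\epsilon n/2$. Unary coding gives $H(G_a)\le1+\mathbb EG_a$, with entropy in bits. By Fano's inequality,
$$H(p\mid S)\le2m+\epsilon n/2+\alpha n+1 .$$
On the other hand, with $h$ the binary entropy function,
$$H(p\mid S)=n\big(h(\epsilon)+\epsilon-h(\epsilon/2)\big)\ge n\Big(\frac\epsilon2\log_2\frac1\epsilon+\frac\epsilon2\Big).$$
The inequality holds because $-v\log_2v$ is decreasing on $[1/2,1]$. Comparing the two bounds proves the lemma. ∎

## 6. COMPARISON OF THE THRESHOLDS

In this section $L=\ln\frac{1-\epsilon}\epsilon$.

**Proof of Theorem 1.** The lower bound follows from Lemmas 6 and 7 with $\alpha\to0$. The upper bound follows from Theorem 2, the law of large numbers and continuity of $\bar\beta$. The logarithmic mean of two distinct numbers exceeds their geometric mean, so $\beta_{\log}<\sqrt{\epsilon(1-\epsilon)}$ for $\epsilon<1/2$.

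With $x=1-2\epsilon$,
$$\frac{\beta_{\log}}{2\epsilon(1-\epsilon)}=\frac{\operatorname{artanh}x}x,$$
which increases with $x$. This quotient is at most $\ln3<1.1$ for $\epsilon\ge1/4$, and at most $2.35$ for $\epsilon\ge1/100$. For $\epsilon\le1/100$,
$$\frac{\beta_{\log}}{(\epsilon/4)\log_2(1/\epsilon)}\le\frac{99}{98}\cdot4\ln2<3 .\qquad∎$$

**Proof of Theorem 3(iii).** The number $w_c=\beta_c/\epsilon$ solves $w+\ln w=c+L$. So $\partial w_c/\partial c=w_c/(1+w_c)$, and therefore
$$w_{1.1}\le w_1+0.1,\qquad w_{1.1}\le w_1\exp\frac{0.1}{1+w_1}.$$
The first inequality is the additive claim.

As a function of $L$, $w_1$ is convex, and its tangent at $w_1=1.3$ gives $w_1\ge0.98+0.565L$. If $L\ge1.1$, then $w_1\ge1.6$, and so $w_{1.1}/w_1\le e^{1/26}<1.04$.

For $0\le L\le1.1$, use the convex function $\beta_{\log}/\epsilon=L/(1-e^{-L})$. Its values at the two endpoints are $1$ and $1.648\ldots$. Both lie below the line $1.04\,(0.98+0.565L)$, so $\beta_{\log}\le1.04\,\beta_1$ on the whole interval. ∎

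**Proof of Theorem 4.** Let $\phi$ and $\Phi$ be the standard normal density and distribution function at $\tau$, and let $Q=1-\Phi$. Put
$$a=\mathbb E(g-\tau)_+=\phi-\tau Q,\qquad b=\mathbb E(g+\tau)_+=\phi+\tau\Phi .$$
Then $a'=-Q$, $b'=\Phi$, $b-a=\tau$ and $a\Phi+bQ=\phi$.

For $\epsilon<1/2$, the minimizer defining $\beta_{\rm CS}$ is positive and satisfies $\epsilon b=(1-\epsilon)a$. Since $\mathbb E(g-\tau)_+^2=Q-\tau a$ and $\mathbb E(g+\tau)_+^2=\Phi+\tau b$, at this minimizer
$$\beta_{\rm CS}=\frac\phi{a+b},\qquad\beta_{\log}=\frac{ab\ln(b/a)}{\tau(a+b)}.$$
We must therefore show that $\ln(b/a)<\tau\phi/(ab)$ for $\tau>0$. The left side vanishes at 0 and has derivative $\phi/(ab)$. So it suffices to show that $\phi/(ab)$ is strictly increasing. Its logarithmic derivative is $H/(ab)$, where
$$H=Qb-\Phi a-\tau ab .$$

Let $E=\Phi-Q=2\phi\sum_{k\ge0}\tau^{2k+1}/(2k+1)!!$. Differentiation gives
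$$H'=2Q\Phi-3ab,\qquad H''=6\tau Q\Phi-5\phi E,$$
$$\Big(\frac{H''}\tau\Big)'=\frac\phi{\tau^2}\big((5-\tau^2)E-10\tau\phi\big)=2\tau\phi^2\sum_{k\ge1}\frac{(4-2k)\,\tau^{2k-2}}{(2k+1)!!}.$$
The last series decreases strictly from $2/3$ to $-\infty$. The functions $H''/\tau$, $H'$ and $H$ all tend to 0 as $\tau\to\infty$. We read off their signs in turn.

1. $H''/\tau$ starts at $3/2-5/\pi<0$, increases, and then decreases to 0. So it is first negative and then positive.
2. $H'$ starts at $1/2-3/(2\pi)>0$, decreases, and then increases to 0. So it is first positive and then negative.
3. $H$ starts at 0, increases, and then decreases to 0. So $H>0$ on $(0,\infty)$. ∎
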